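# The Price of Trees in the Robust Design of Potential Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A potential network is robustly feasible if it can transport every balanced load within given node capacities. We ask how much more the cheapest such tree can cost than the cheapest such network with cycles. In our model, the potential drop is an $r$th power of the flow, and all nodes have the same potential bounds. Arc sizes are continuous and cost a power $\gamma\le 1$ of the size per unit length. Junctions may be added, and several arcs may follow the same route. We prove that the cost ratio is bounded, independently of the number of terminals, their capacities, and the geometry, if and only if $\gamma<1$. As $\gamma\to1$, the worst ratio grows at least like $(1-\gamma)^{-1}$ and at most like $(1-\gamma)^{-1-1/r}$ times a logarithm. For $\gamma=1$ and $n$ terminals, it can be of order $\log n$.

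## 1. Introduction

Hydrogen, gas, water, and power networks have to be built before their loads are known. Robinius et al. (2019) study the arc sizing problem in which every balanced load within given node capacities must be transportable. For a given tree, they reduce these infinitely many scenarios to quadratically many. With cycles, the situation is much harder. Even checking a given nonlinear network is coNP-hard (Thürauf 2022), and the exact design method of Thürauf et al. (2024) repeatedly solves nonconvex problems. This raises the question of how much is lost by considering only trees.

For a single scenario and concave costs, cycles never help; see, e.g., Bhaskaran and Salzborn (1979). For varying loads they do. Corson (2010) and Katifori et al. (2010) observe this for linear networks that minimize average dissipation, and Tovar et al. (2026) study how it depends on the cost exponent. These papers are concerned with the conditions under which cycles appear.

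The closest quantitative results come from the hose model of telecommunications, which has arc capacities but no potentials. There, trees are optimal for symmetric demands (Goyal et al. 2013), also with concave costs (Fiorini et al. 2010). They lose at most a factor of two for asymmetric demands (Rothvoß and Sanità 2009). However, these theorems compare trees with networks whose routing is fixed in advance. Potential-based flows change their routes with the scenario, and opposite flows cancel. For scenario-dependent routing and linear costs, Goyal et al. (2011) prove a logarithmic gap. Potential bounds add a further difficulty, since they couple the sizes of all arcs on a path.

We show that economies of scale decide the question. Suppose that the potential drop per unit length is $(\text{flow}/\text{size})^r$ and that the cost per unit length is $\text{size}^\gamma$. Sizes are continuous, potential bounds are uniform, and junctions and parallel arcs are allowed. Then the worst ratio between the cheapest tree and the cheapest network is finite for every $\gamma<1$ and infinite for $\gamma=1$. For $1/2\le\gamma<1$, it satisfies

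$$\frac{c_r}{1-\gamma}\;\le\;\operatorname{price}(r,\gamma)\;\le\;\frac{C_r}{(1-\gamma)^{1+\gamma/r}}\,\ln\frac{2}{1-\gamma}.$$

The upper bound holds in every geometry and for any combination of entries, exits, and storages. We are not aware of an earlier bound on this ratio for robust potential networks. Our constants are large, and we do not try to optimize them.

Section 2 introduces the model and two basic lemmas. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 lists open questions.

## 2. Modeling and Basic Results

### 2.1. Robustly Feasible Networks

Let $r>0$ and $0<\gamma\le1$, and put $\beta:=\gamma/r$ and $p:=1+\beta$. An *instance* consists of a geodesic metric space $X$, such as the plane or a map of admissible routes, and a finite set $V\subset X$ of terminals. Each terminal $v$ has a supply capacity $\sigma_v\ge0$ and a demand capacity $\delta_v\ge0$, not both zero. The scenario set is

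$$\mathcal B:=\Big\{b\in\mathbb R^V:\ \sum_{v\in V}b_v=0,\ -\delta\le b\le\sigma\Big\},$$

and we assume $\mathcal B\ne\{0\}$. The total supply of a scenario is at most $D:=\min\{\sigma(V),\delta(V)\}$. Truncating all capacities at $D$ changes neither $\mathcal B$ nor $D$, so we assume $\sigma_v,\delta_v\le D$.

**Definition 2.1.** A *network* is a finite connected multigraph whose nodes are the terminals and any number of junctions located in $X$. Each arc $a$ follows a curve of length $\ell_a>0$ between its ends and has a size $y_a>0$. Nodes may share a location, and arcs may cross or overlap, without being connected. The *cost* of the network is $\sum_a\ell_ay_a^\gamma$.

For every balanced load $b$, flow conservation and the law

$$\pi_u-\pi_v=\ell_a\operatorname{sgn}(q_a)\,|q_a/y_a|^r,\qquad a=(u,v),$$

determine the flows $q$ uniquely and the potentials $\pi$ up to a shift (Birkhoff and Diaz 1956). The network is *robustly feasible* if the potentials can be shifted into $[0,1]$ for every $b\in\mathcal B$. Other uniform bounds reduce to these by scaling the sizes. With the *slope* $g_a:=|q_a/y_a|^r$, we have

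$$|q_a|^\gamma g_a^{-\beta}=y_a^\gamma\quad\text{if }q_a\ne0,\tag{1}$$

$$\sum_a\ell_a|q_a|^{1+r}y_a^{-r}=\sum_vb_v\pi_v.\tag{2}$$

For an instance, divide the infimal cost of robustly feasible trees by that of all robustly feasible networks. The supremum of this ratio over all instances is $\operatorname{price}(r,\gamma)$.

**Example 2.2** (Hydrogen Networks)**.** The Weymouth equation with a constant friction factor gives $r=2$, and $y_a$ is proportional to the diameter to the power $5/2$. Thus $\gamma<1$ whenever pipe costs are a power of the diameter with exponent below $5/2$.

**Example 2.3** (Rings)**.** We have $\operatorname{price}(r,\gamma)\ge2^\gamma>1$ for all $r$ and $\gamma$. To see this, let $X$ be a circle of length one with $n$ equally spaced terminals. One is an entry, the others are exits, and all capacities are one.

In a ring of uniform size $y$, flows $q_1+q_2\le1$ leave the entry. The potential falls along paths of lengths $x$ and $1-x$ to its minimum. The total drop is at most $\min\{xq_1^r,(1-x)q_2^r\}y^{-r}\le2^{-1-r}y^{-r}$. Hence a ring of cost $2^{-\beta-\gamma}$ is robustly feasible.

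Now lift a robustly feasible tree to the real line, with the entry at zero. Its terminals span an interval $[-x,x']$ with $x+x'\ge1-1/n$. One unit can be sent to either end with drop at most one. By Jensen's inequality, the negative and positive parts of the tree cost at least $x^p$ and $x'^p$. The tree therefore costs at least $2^{-\beta}(1-1/n)^p$.

### 2.2. Plans

It is convenient to prescribe flows and potentials first and to derive sizes from them afterward.

**Definition 2.4.** A *plan* is a finite acyclic digraph in which every node has a location and a *height*. Each arc $a$ follows a curve of length $\ell_a\ge0$ and carries a flow $f_a\ge0$. Its *drop* $\eta_a$, the height of its tail minus that of its head, is nonnegative, and positive if $\ell_a>0$. With $g_a:=\eta_a/\ell_a$, the *cost* of the plan is

$$\sum_{a:\,\ell_a>0}\ell_a\min\{f_a,D\}^\gamma g_a^{-\beta}=\sum_{a:\,\ell_a>0}\min\{f_a,D\}^\gamma\,\ell_a^p\,\eta_a^{-\beta}.$$

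The *height* of the plan is the largest difference of two node heights.

The flow of a scenario is a plan, with the potentials as heights. By (1), each part of this plan costs at most as much as the corresponding part of the network. The next lemma is the classical argument for a single scenario.

**Lemma 2.5.** *Suppose that a plan sends nonnegative supplies to a set of sinks that have no outgoing arcs. Then the supplies can be rerouted to this set, at no greater cost, so that every node has at most one outgoing arc with positive flow.*

*Proof.* Identify the sinks. The feasible flows form a polytope, and the concave cost is minimized at a vertex. The support of a vertex contains no undirected cycle. Two outgoing arcs with positive flow would extend to two paths to the sink and thus create such a cycle. □

**Lemma 2.6.** *Suppose that a plan of height at most $H$ contains path flows of total value $Q\le D$, each of length at least $\ell$. Then it costs at least $2^{-p}H^{-\beta}Q^\gamma\ell^p$.*

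*Proof.* Each path has slope at most $2H/\ell$ on a part of length at least $\ell/2$. The sum $f'$ of the path flows satisfies $f'\le Q$, and hence $f'^\gamma\ge Q^{\gamma-1}f'$. The arcs of slope at most $2H/\ell$ therefore cost at least $Q^{\gamma-1}(\ell/2H)^\beta\,Q\ell/2$. □

## 3. Existence of a Cheap Robustly Feasible Tree

Throughout this section, $0<\gamma_0\le\gamma<1$, and $\lesssim$ hides factors that depend only on $r$ and $\gamma_0$. We fix a robustly feasible network and regard it as a metric graph $\Gamma$ with shortest-path distance $d$ and open balls $B(z,\rho)$. Integrals are taken with respect to length. The cost of $O\subset\Gamma$ is $m(O):=\int_Oy^\gamma$, and $m:=m(\Gamma)$. All plans are located in $\Gamma$, and new arcs follow shortest paths. We use the parameters

$$\Lambda:=\big\lceil16^{2p/\min\{\gamma,1-\gamma\}}\big\rceil,\quad\varepsilon:=\frac1{80\ln(8\Lambda)},\quad M:=\Big\lceil\log_8\frac6\varepsilon\Big\rceil,\quad\Psi:=\frac{\ln(2/(1-\gamma))}{(1-\gamma)^{p}}.$$

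They satisfy $\Lambda^{1-\gamma}\lesssim1$ and $M\varepsilon^{-p}\lesssim\Psi$.

Let $(w,w')$ be either $(\sigma,\delta)$ or $(\delta,\sigma)$. We call $w_t$ the *weight* of $t$. Our goal is a plan of height $\lesssim1$ and cost $\lesssim\Psi m$ that sends all weight to one point. The given network is only known to move $D$ units at a time, and it may spread them over many thin arcs.

The plan has three parts. Actual scenario flows first move each terminal up to a radius at which the surrounding weight grows slowly. At larger radii the weight grows quickly, and the savings from merging flows pay for their transport. Once a weight of $D$ is nearby, the flow enters a backbone.

### 3.1. Root, Scales, and Centers

Let the *root* $s$ be the center of a smallest closed ball that contains more than half of $w'$.

**Lemma 3.1.** *If $0\le x\le w$ and $0\le x'\le w'$ have equal totals, then the potentials of the load $x-x'$ can be shifted into $[0,1]$. Moreover, if $\rho\le d(z,s)/2$, then $w'(\Gamma\setminus B(z,\rho))\ge D/2$.*

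*Proof.* One of $\pm(x-x')$ lies in $\mathcal B$, and the potential law is odd. Suppose that $B(z,\rho)$ contains more than half of $w'$. Then so does a closed ball of smaller radius. The ball that defines $s$ thus has radius below $\rho$, and it meets $B(z,\rho)$. This gives $d(z,s)<2\rho$. □

Let $U$ be the set of terminals $t\ne s$ with $w_t>0$, and let $\rho_i:=8^i$ for $i\in\mathbb Z$. We assign scales from the top down. Starting with $U_i=U$ for all large $i$, define

$$n_i(z):=w\big(U_i\cap B(z,\rho_i)\big),\qquad n_i^+(z):=w\big(U_i\cap B(z,\rho_{i+1})\big),$$

$$S_i:=\big\{t\in U_i:\ d(t,s)\ge\rho_{i+1},\ n_i^+(t)\le\min\{D,\Lambda n_i(t)\}\big\},\qquad U_{i-1}:=U_i\setminus S_i.$$

Note that $n_i\le n_i^+\le n_{i+1}$. Since $w_t\le D$, every $t\in U$ lies in exactly one set $S_j$. We call $j(t):=j$ its *scale*.

Choose a maximal set $Z_i\subset S_i$ of *centers* with pairwise distances at least $2\rho_i$, and let $Z:=\bigcup_iZ_i$. Assign every $t\in S_i$ to a center $c(t)\in Z_i$ with $d(t,c(t))<2\rho_i$. Let $W_c$ be the weight assigned to $c$, and put

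$$\Phi:=\sum_{c\in Z}W_c^\gamma\rho_{j(c)}^p.$$

**Lemma 3.2.** *Let $t\in S_j$ and $i>j$. If $n_i(t)\le D$ and $d(t,s)\ge\rho_i$, then $n_i(t)\ge\Lambda^{i-j-1}W_{c(t)}$.*

*Proof.* All terminals assigned to $c(t)$ are within $4\rho_j$ of $t$, so $n_{j+1}(t)\ge W_{c(t)}$. For $j<k<i$, we have $t\in U_k\setminus S_k$, although $n_k^+(t)\le D$ and $d(t,s)\ge\rho_{k+1}$. Hence $n_{k+1}(t)\ge n_k^+(t)>\Lambda n_k(t)$. □

### 3.2. From the Terminals to the Centers

We now group the terminals so that many scenarios can be used on disjoint parts of $\Gamma$. The proof uses the exponential shifts of Miller et al. (2013). It combines well-separated scales in the manner of Lang and Schlichenmaier (2005).

**Lemma 3.3.** *There are an integer $N$ with $N^{1-\gamma}\lesssim1$ and a list of $NM$ subsets of $U$, called batches, with the following properties.*

*(a) Every $t\in U$ lies in at least $N/2$ batches.*

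*(b) Let $I$ be a batch and $O$ a connected component of $\bigcup_{t\in I}B(t,\varepsilon\rho_{j(t)})$. Then $w(I\cap O)\le D$, and $O$ lies in a ball $B(c,\rho)$ with $\rho\le d(c,s)/2$.*

*Proof.* Order $Z_i$ by decreasing $n_i$. For $c\in Z_i$, consider the earlier centers $c'$ with $d(c,c')<7\rho_i$. The balls of radius $\rho_i$ around $c$ and these centers are disjoint subsets of $B(c,\rho_{i+1})$. Since $n_i^+(c)\le\Lambda n_i(c)$, there are at most $\Lambda-1$ such $c'$. Hence there is a coloring $\chi:Z\to\{1,\dots,\Lambda\}$ in which centers of $Z_i$ at distance below $7\rho_i$ have different colors.

Let $\xi\in[0,1/2]^\Lambda$ and $t\in S_i$. Give each $c\in Z_i$ the score $d(t,c)/\rho_i-\xi_{\chi(c)}$. We say that $\xi$ *decides* $t$ if one center, the *winner*, scores more than $4\varepsilon$ below all others. The score of $c(t)$ is below $2$, so the winner is within $5\rho_i/2$ of $t$. By the triangle inequality, decided terminals of $S_i$ with different winners are more than $4\varepsilon\rho_i$ apart.

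Centers at distance at least $3\rho_i$ from $t$ score at least $5/2$ and can be ignored. The remaining centers have distinct colors. For each color, round the corresponding value $d(t,c)/\rho_i$ down to a multiple of $\varepsilon$, and use $\infty$ for missing colors. This gives the *profile* $u$ of $t$. There are at most $(3/\varepsilon+2)^\Lambda$ profiles over all scales. Call $\xi$ *good* for $u$ if $\xi\in[0,1/2]^\Lambda$ and the least entry of $u-\xi$ is more than $5\varepsilon$ below all others. Such a $\xi$ decides every terminal with profile $u$.

Draw the entries of $\xi$ independently from the exponential distribution with mean $40\varepsilon$. Some entry exceeds $1/2$ with probability at most $1/8$. By memorylessness, the required margin occurs with probability at least $e^{-1/8}\ge7/8$. Thus $\xi$ is good for $u$ with probability at least $3/4$. By Hoeffding's inequality, fewer than half of $N$ independent samples are good with probability at most $e^{-N/8}$. For

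$$N:=\lfloor8\Lambda\ln(3/\varepsilon+2)\rfloor+1\lesssim\Lambda^2,$$

we can therefore fix $N$ samples such that, for every profile, at least half of them are good. For each sample and each residue class modulo $M$, form a batch from the decided terminals whose scales lie in this class. Samples outside $[0,1/2]^\Lambda$ give empty batches. This proves (a).

For (b), add the balls of a batch in order of increasing scale. We claim that a component with largest scale $i$ lies in $B(c,3\rho_i)$ for some $c\in Z_i$. By induction, the components formed by smaller scales have diameter at most $6\rho_{i-M}\le\varepsilon\rho_i$. If two balls of scale $i$ intersect, or meet the same such component, then their terminals are within $3\varepsilon\rho_i$ and have the same winner. So all terminals of scale $i$ in one component have the same winner $c$, and the component is within $(5/2+2\varepsilon)\rho_i$ of $c$. This proves the claim. Finally, $I\cap O\subset U_i$ yields $w(I\cap O)\le n_i^+(c)\le D$, and $3\rho_i\le d(c,s)/2$ because $c\in S_i$. □

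**Lemma 3.4.** *There is a plan of cost $\lesssim\Psi m$ that sends the weight of every $t\in U$ from a node at height $2$ to a node for $c(t)$ at height $0$. Moreover, $\Phi\lesssim\Psi m$.*

*Proof.* Split $w_t$ equally among the batches that contain $t$. Each share is at most $2w_t/N$. Fix a batch $I$ and a component $O$ as in Lemma 3.3. Let $x$ consist of the shares of the terminals in $I\cap O$, multiplied by $N/4$. Then $x\le w$, and $x$ has total at most $D/2$. By Lemma 3.1, it can be balanced outside $O$ with potentials $\pi\in[0,1]$.

Decompose the resulting flow into paths, stop each path when it leaves $O$, and multiply by $4/N$. We use $1+\pi$ as heights and apply Lemma 2.5 with the boundary points of $O$ as sinks. This yields a forest that carries the shares to the boundary. By (1), its flow $f$ and its slope $g$ satisfy

$$\int f^\gamma g^{-\beta}\le(4/N)^\gamma\,m(O).\tag{3}$$

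Next, we choose the points at which the shares leave the forest. Fix a scale $j$, put $\tau_j:=\varepsilon\rho_j$, and call a point *flat* if $g\le2/\tau_j$ there. Let $h(z)$ be the flat length of the forest path from $z$ to the boundary. The non-flat part of any path has length at most $\tau_j/2$. The path of a terminal $t$ of scale $j$ has length at least $\tau_j$, so $h(t)\ge\tau_j/2$.

Draw $\theta$ uniformly from $(0,\tau_j/2)$, and let $E_j$ be the set of flat points with $h(z)\in\theta+(\tau_j/2)\mathbb Z$. Almost surely, $E_j$ is finite, and every terminal of scale $j$ reaches it within length $\tau_j$. By averaging over $\theta$, we can also ensure

$$\sum_{z\in E_j}f(z)^\gamma\le\frac2{\tau_j}\int_{g\le2/\tau_j}f^\gamma.$$

The share of $t$ leaves the forest at its first point $z\in E_j$ and moves to $c(t)$ on a new arc. This arc has length below $3\rho_j$ and drop at least one. At most $\Lambda$ centers of $Z_j$ are that close to $z$, since they have distinct colors. Write $j(a)$ for the scale served by a new arc $a$. By concavity and a geometric series,

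$$\sum_{a\text{ new}}f_a^\gamma\rho_{j(a)}^p\le\Lambda^{1-\gamma}\sum_j\rho_j^p\sum_{z\in E_j}f(z)^\gamma\lesssim\varepsilon^{-p}\int f^\gamma\sum_{j:\,\tau_j\le2/g}\tau_j^\beta\lesssim\varepsilon^{-p}\int f^\gamma g^{-\beta}.\tag{4}$$

Keep all forests separate, and join each terminal to its copies in them by arcs of length zero. The components of one batch are disjoint. Summing (3) and (4) over all components and batches thus bounds the cost by $\lesssim MN^{1-\gamma}\varepsilon^{-p}m\lesssim\Psi m$. Finally, $W_c$ is the total flow on the new arcs that enter $c$. By subadditivity, $\Phi$ is at most the sum of the left-hand sides of (4). □

### 3.3. The Backbone

For $c\in Z$, let $i^*(c)$ be the least $i>j(c)$ with $d(c,s)<\rho_{i+1}$ or $n_i(c)>D$. Put $R_c:=\rho_{i^*(c)}$, and call $c$ a *hub* if $d(c,s)\ge8R_c$. The ball $B(c,R_c)$ around a hub has weight greater than $D$.

We connect the hubs by a layered rounding of the kind used for connected facility location and buy-at-bulk design (Gupta et al. 2001; Talwar 2002). We also need the following theorem of Khuller et al. (1995): *Every connected rooted graph with nonnegative edge lengths has a spanning tree that is at most three times as long as a minimum spanning tree and that at most doubles each distance to the root.*

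**Lemma 3.5.** *There is a plan of height $\lesssim1$ whose arcs form a tree directed to $s$, such that every hub $c$ is at distance $\lesssim R_c$ from one of its nodes. For any flows, it costs $\lesssim m/(1-\gamma)$.*

*Proof.* We may assume that hubs exist. Let $o$ be a hub with the smallest radius $R_o$. For each hub $c$, choose $0\le x_c\le w$ of total $D/2$ supported in $B(c,R_c)$. Let $q_c$ be the flow of the load $x_c-Dw'/(2w'(V))$. Then $f_c:=2(q_c-q_o)/D$ is a unit flow from $B(c,R_c)$ to $B(o,R_o)$. By (2) and Lemma 3.1, $\int|f_c|^{1+r}y^{-r}\lesssim D^{-r}$.

For $k\in\mathbb Z$, define

$$Y_k:=6^{k/r}D,\qquad\lambda_k:=\min\{1,y/Y_k\},\qquad\alpha_k(c):=2R_c+\int_{|f_c|>y/Y_k}|f_c|.$$

Let $k(c)$ be the least $k$ with $6^k\ge R_c$. Summing geometric series at each point of $\Gamma$ gives

$$\sum_kY_k^\gamma\int\lambda_k\lesssim\frac m{1-\gamma},\qquad\sum_{k\ge k(c)}6^{-k}\alpha_k(c)\lesssim1+D^r\int|f_c|^{1+r}y^{-r}\lesssim1.\tag{5}$$

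Adding flows along shortest paths in the two balls turns $f_c$ into a unit flow $\tilde f_c$ from $c$ to $o$. Let $\omega_{c,k}$ be the sum of $|\tilde f_c-f_c|$ and the restriction of $|f_c|$ to $\{|f_c|>y/Y_k\}$. Then $\int\omega_{c,k}\le\alpha_k(c)$ and $\lambda_k+\omega_{c,k}\ge\min\{1,|\tilde f_c|\}$. Thus $\lambda_k+\omega_{c,k}$ sums to at least one over every finite set of interior points of arcs that separates $c$ from $o$.

For $k\ge k(o)$, start with $F_k=\{o\}$ and scan the hubs with $k(c)\le k$ by increasing $\alpha_k(c)$. Add $c$ to $F_k$ if $d(c,F_k)\ge4\alpha_k(c)$. In the end, every scanned hub satisfies $d(c,F_k)<4\alpha_k(c)$. The balls $B(c,2\alpha_k(c))$ with $c\in F_k\setminus\{o\}$ are disjoint and miss $o$. Integrating over the spheres around $c$ shows that $\lambda_k$ has integral at least $\alpha_k(c)$ on such a ball. Hence

$$\sum_{c\in F_k\setminus\{o\}}\alpha_k(c)\le\int\lambda_k.$$

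In particular, $F_K=\{o\}$ for some $K\ge\max_ck(c)$, since $\int\lambda_k\to0$. Moreover, $\lambda_k+\sum_{c\in F_k\setminus\{o\}}\omega_{c,k}$ has integral at most $2\int\lambda_k$.

Let $J(\rho)$ be the number of components of $\bigcup_{c\in F_k}B(c,\rho)$. For almost every $\rho$ with $J(\rho)\ge2$, their boundaries are disjoint, and the last function sums to at least one on each boundary. Integration over $\rho$ shows that a minimum spanning tree of $(F_k,d)$ has length

$$2\int_0^\infty(J(\rho)-1)\,d\rho\le4\int\lambda_k.$$

For $k(o)\le k<K$, add a root to the complete graph on $F_k$ and join it to each $z$ by an edge of length $d(z,F_{k+1})$. This length is zero for $z=o$. The theorem of Khuller et al. gives a forest of length at most $12\int\lambda_k$ that leads each $z\in F_k$ to $F_{k+1}$ within length $2d(z,F_{k+1})$.

Concatenate these forests, with separate nodes for each layer $k$, and give layer $k$ the slope $6^{-k}$. It then costs at most $Y_k^\gamma$ per unit length, so (5) bounds the total cost. Finish with an arc of drop one from $o\in F_K$ to $s$, which costs at most $D^\gamma d(o,s)^p$. By Lemma 3.1, the load $x_o$ can be balanced outside $B(o,d(o,s)/2)$. Its flow then travels at least $3d(o,s)/8$, so Lemma 2.6 gives $D^\gamma d(o,s)^p\lesssim m$.

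For a hub $c$, follow the path that starts in layer $k(c)$ at the point of $F_{k(c)}$ nearest to $c$. We delete all nodes that lie on none of these paths. Let $\Delta_k$ be the distance from $c$ to the point at which its path enters layer $k$. By (5), $\Delta_{k(c)}\le4\alpha_{k(c)}(c)\lesssim R_c$. The path has length at most $2\Delta_k+8\alpha_{k+1}(c)$ in layer $k$, so

$$\Delta_{k+1}\le3\Delta_k+8\alpha_{k+1}(c).$$

Multiplying by $6^{-k-1}$, summing, and using (5) gives $\sum_k6^{-k}\Delta_k\lesssim1$. Hence the total drop along the path is $\lesssim1$. □

### 3.4. From the Centers to the Backbone

The remaining transport is charged to $\Phi$. Let $\nu_i$ be the measure that has mass $2^{j(c)-i}W_c^\gamma\rho_{j(c)}^p$ at each center $c$ with $j(c)\le i$. Then $\nu_i\ge\nu_{i-1}/2$ and $\sum_i\nu_i(\Gamma)=2\Phi$. Put $\Theta:=(2\cdot8^p)^{1/\gamma}$ and $\kappa:=(\Theta\Lambda^2)^{\gamma-1}$, and note that $\kappa\gtrsim1$.

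**Lemma 3.6.** *If $n_{i+1}(z)\le D$ and $d(z,s)\ge\rho_{i+2}$, then $\nu_i(B(z,3\rho_i))\ge\kappa\,n_i(z)^\gamma\rho_i^p$.*

*Proof.* We use induction on $i$. The claim is trivial if $n:=n_i(z)$ is zero, which covers all small $i$. Every $t\in B(z,\rho_i)$ satisfies the assumptions for $i-1$. If some such $t$ has $n_{i-1}(t)\ge\Theta n$, then

$$\nu_i(B(z,3\rho_i))\ge\tfrac12\nu_{i-1}(B(t,3\rho_{i-1}))\ge\tfrac12\kappa(\Theta n)^\gamma\rho_{i-1}^p=\kappa n^\gamma\rho_i^p.$$

Otherwise, let $W_c'$ be the weight in $U_i\cap B(z,\rho_i)$ that is assigned to $c$, so that $\sum_cW_c'=n$. Consider a center with $W_c'>0$ and put $k:=i-j(c)\ge0$. Then $c\in B(z,3\rho_i)$ and $W_c'\le\Theta\Lambda^{2-k}n$. The inequality is clear for $k\le2$. For $k\ge3$, choose $t\in B(z,\rho_i)$ assigned to $c$. Lemma 3.2 gives $\Lambda^{k-2}W_c\le n_{i-1}(t)<\Theta n$, as required. Since $\Lambda^{1-\gamma}\ge2\cdot8^p$, we obtain

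$$\nu_i(\{c\})\ge(2\cdot8^p)^{-k}\rho_i^p\,W_c'\,(\Theta\Lambda^{2-k}n)^{\gamma-1}\ge\kappa\,W_c'\,n^{\gamma-1}\rho_i^p.$$

Summing over $c$ proves the claim. □

The next proof uses greedy nets as in the theory of majorizing measures; see Talagrand (2005).

**Lemma 3.7.** *There is a plan of height $\lesssim1$ and cost $\lesssim\Psi m$ that sends the weight of all terminals to a single node at $s$.*

*Proof.* Let $c\in Z_j$ and $j<i\le i^*(c)$. Then $n_{i-1}(c)\le D$ and $d(c,s)\ge\rho_i$. We claim that

$$\nu_i(B(c,\rho_{i-1}))\gtrsim(\Lambda^{i-j-3}W_c)^\gamma\rho_i^p.\tag{6}$$

For $i\le j+2$, the mass at $c$ suffices. For $i\ge j+3$, apply Lemmas 3.6 and 3.2 with index $i-2$, and use $\nu_i\ge\nu_{i-2}/4$.

For each $i$, scan $Z$ by decreasing $\mu_i(z):=\nu_i(B(z,\rho_i))$. Keep a center if it is at least $2\rho_i$ away from all centers kept before. Every $z\in Z$ then has a kept center $P_i(z)$ within $2\rho_i$ with $\mu_i(P_i(z))\ge\mu_i(z)$. The balls of radius $\rho_i$ around the kept centers are disjoint, so

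$$\sum_i\ \sum_{z\text{ kept for }i}\mu_i(z)\le2\Phi.\tag{7}$$

For $c\in Z_j$, put $c_j:=c$ and $c_i:=P_i(c_{i-1})$ for $j<i\le i^*(c)$. Then $d(c,c_i)<3\rho_i$. It follows that $B(c,\rho_{i-1})\subset B(c_{i-1},\rho_i)$, so (6) is also a lower bound on $\mu_i(c_i)$.

We send $W_c$ through nodes $[c_i,i,j]$ for $j\le i\le i^*(c)$. The node $[z,i,j]$ is located at $z$, and its height exceeds that of the highest backbone node by $2^{j-i}$. From its last node, the weight moves to the nearest backbone node if $c$ is a hub, and to the root otherwise. Thus $[z,i,j]$ has at most three outgoing arcs. They have length $\lesssim\rho_i$ and drop at least $2^{-k-1}$, where $k:=i-j$. If $Q$ is the flow through the node, they cost $\lesssim2^{\beta k}Q^\gamma\rho_i^p$.

For $k=0$, these terms sum to $\Phi$. For $k\ge1$, define $\theta$ by $\theta^\gamma\rho_i^p=\Lambda^{-\gamma k/2}\mu_i(z)$. By (6), every center $c$ that uses the node satisfies $\theta\gtrsim\Lambda^{k/2-3}W_c$. We now use $Q^\gamma\le\theta^\gamma+Q\theta^{\gamma-1}$, the bound $\Lambda^{3(1-\gamma)}\lesssim1$, and the choice of $\Lambda$. With sums over the centers that use the node, this gives

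$$\begin{aligned}2^{\beta k}Q^\gamma\rho_i^p&\lesssim2^{\beta k}\Lambda^{-\gamma k/2}\mu_i(z)+2^{\beta k}8^{pk}\Lambda^{-(1-\gamma)k/2}\sum_cW_c^\gamma\rho_j^p\\&\le2^{-k}\Big(\mu_i(z)+\sum_cW_c^\gamma\rho_j^p\Big).\end{aligned}$$

For fixed $k$, each pair $(z,i)$ and each center $c$ occurs at most once. By (7), all these arcs together cost $\lesssim\Phi$.

Finally, raise the plan of Lemma 3.4 so that it ends at the nodes $[c,j(c),j(c)]$, and use the backbone of Lemma 3.5. A terminal located at $s$ is joined to the root by an arc of length zero. The total cost is $\lesssim\Psi m+\Phi+m/(1-\gamma)\lesssim\Psi m$. □

### 3.5. The Tree

**Theorem 3.8.** *Let $r>0$ and $0<\gamma_0\le\gamma<1$. For every robustly feasible network of cost $m$, there is a robustly feasible tree, in the sense of Definition 2.1, that follows the routes of this network and costs at most*

$$\frac{C(r,\gamma_0)}{(1-\gamma)^{1+\gamma/r}}\,\ln\Big(\frac2{1-\gamma}\Big)\,m.$$

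*Proof.* Apply Lemmas 3.7 and 2.5 with $w=\sigma$ and with $w=\delta$. After deleting arcs without flow, we obtain two plans that are trees directed to roots $s_+$ and $s_-$, respectively. Both have height at most $H\lesssim1$ and cost $\lesssim\Psi m$.

Join the roots by an arc of length $\ell:=d(s_+,s_-)$ and size $D\ell^{1/r}$. By Lemma 3.1 for $w=\delta$, at least $D/2$ units of $\sigma$ are at distance at least $\ell/2$ from $s_+$. Lemma 2.6, applied to the first plan, shows that the cost $D^\gamma\ell^p$ of this arc is $\lesssim\Psi m$. Give every other arc the size $\min\{f_a,D\}\,g_a^{1/r}$, so that it costs as much as in its plan.

Represent a terminal $t$ by its node in the first tree if $\sigma_t\ge\delta_t$, and by its node in the second tree otherwise. All other nodes become junctions. Contract the arcs of length zero, which does not identify distinct terminals.

In any scenario, the flow on an arc $a$ of either plan is the net load of the terminals behind it. Its absolute value is at most $f_a$, because $|b_t|\le\max\{\sigma_t,\delta_t\}$. It is also at most $D$. The potential thus changes by at most $\eta_a$ along $a$, and by at most one between the roots. So any two potentials differ by at most $2H+1$. Multiplying all sizes by $(2H+1)^{1/r}$ makes the tree robustly feasible. □

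The bounds in the last paragraph remain valid if sizes are increased. Hence a discrete set of sizes that meets every interval $[y,\vartheta y]$ costs only a further factor $\vartheta^\gamma$.

## 4. Lower Bounds

In this section, hidden constants depend only on $r$. Like the construction of Goyal et al. (2011), our first one uses expanders. There is an $h>0$ such that, for every even $n\ge4$, some cubic graph on $n$ nodes has at least $h|S|$ edges leaving each node set $S$ with $|S|\le n/2$; see Bollobás (1988).

**Theorem 4.1.** *For $r>0$, $0<\gamma\le1$, and even $n\ge4$, there is an instance with $n$ terminals whose cost ratio is $\gtrsim n^{\gamma-1}\log n$. Hence $\operatorname{price}(r,1)=\infty$, and $\operatorname{price}(r,\gamma)\gtrsim1/(1-\gamma)$ for $\gamma<1$.*

*Proof.* The ratio is always at least one, so we may assume that $n$ is large. Let $X$ be such a graph with unit edge lengths. Every node is a terminal with $\sigma_v=\delta_v=1$.

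First, use the graph itself with uniform size $y$. Fix a scenario and a set $S=\{v:\pi_v\ge\theta\}$ with $0<|S|\le n/2$. Every edge leaving $S$ carries flow out of $S$, and the total is at most $|S|$. So at least $h|S|/2$ of these edges carry at most $2/h$ and have a drop of at most $g:=(2/(hy))^r$. Lowering $\theta$ by $g$ therefore enlarges $S$ by a factor of at least $1+h/6$.

It follows that more than half of the nodes have a potential within $O(g\log n)$ of the maximum. The same holds for the minimum. Thus the network is robustly feasible for some $y\lesssim(\log n)^{1/r}$, at a cost $\lesssim n(\log n)^\beta$.

Now consider a robustly feasible tree. Choose a node $s$ whose removal leaves at most $n/2$ terminals in each component. These components and $\{s\}$ can be divided into two groups with at least $n/4$ terminals each. Only $O(\sqrt n)$ terminals are within distance $\frac12\log_2n$ of the location of $s$. Let $\lceil n/8\rceil$ terminals of the first group that are farther away supply one unit each. Let equally many terminals of the second group withdraw one unit each. All flow passes through $s$, so Lemma 2.6 shows that the tree costs $\gtrsim n^\gamma(\log n)^{1+\beta}$.

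This proves the first claim. For $\gamma<1$, choose $n$ of order $e^{1/(1-\gamma)}$. □

For linear potentials and linear costs, the ratio is unbounded even in the plane.

**Theorem 4.2.** *Let $r=\gamma=1$. For every large square number $n$, there is an instance in the Euclidean plane with one entry and $n-1$ exits whose cost ratio is $\gtrsim\log n$.*

*Proof.* Place the terminals on a square grid with unit spacing, and let all capacities be one. Every scenario is a convex combination of zero and unit transfers from the entry to an exit. All effective resistances in the unit grid are $O(\log n)$ (Chandra et al. 1996). By linearity, the grid is robustly feasible at a cost $\lesssim n\log n$.

Root a robustly feasible tree at the entry, and let $n_a$ be the number of exits behind arc $a$. Summing the potential bounds of all unit transfers gives $\sum_a\ell_an_a/y_a\le n$. By the Cauchy–Schwarz inequality, the tree costs at least $(\sum_a\ell_a\sqrt{n_a})^2/n$.

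Let $1\le k\le\sqrt n$. The entry and the arcs with $n_a\ge k$ form a connected set of some length $L$. Only $O(L\sqrt k+k)$ exits are within distance $\sqrt k$ of this set. So either $L\gtrsim n/\sqrt k$, or half of the exits are farther away. In both cases,

$$\sum_a\ell_a\min\{n_a,k\}\gtrsim n\sqrt k.$$

Divide by $\sqrt k$ and sum over the powers $k$ of four. Since $\sum_k\min\{n_a,k\}/\sqrt k\lesssim\sqrt{n_a}$, we obtain $\sum_a\ell_a\sqrt{n_a}\gtrsim n\log n$. The tree thus costs $\gtrsim n\log^2n$. □

## 5. Conclusion

In the model of Section 2, cycles can lower the cost of a robustly feasible network for every cost exponent. The saving is bounded by a constant factor exactly if $\gamma<1$.

Several questions remain open. Our bounds do not determine the growth of the price as $\gamma\to1$, and the constants are too large for use in planning. Our tree may lay several arcs along one route, so it need not be a subgraph of the given network. We also do not cover node-dependent potential bounds or finite catalogs of sizes. Finally, the construction starts from a given network, and it would be useful to compute a comparably cheap tree from the terminals alone.
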